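# The Instability Bound for Leader-following Consensus over Jointly Connected Undirected Networks Is the Threshold for Size-Independent Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, and Huang showed that controllable linear agents achieve leader-following consensus over a jointly connected undirected network if the largest real part $\lambda$ of their eigenvalues is below $\gamma=-\ln\delta/T_c$. Here $T_c$ is the connectivity window and $\delta$ bounds a product of projections over each window. We ask whether $\gamma$ limits anything beyond their design. We prove that it is the threshold for keeping the worst-case Euclidean overshoot bounded as the number $N$ of followers grows. This holds among all deterministic distributed control laws, including nonlinear laws that know the network in advance. For stabilizable agents with $\lambda\ge\gamma$, the optimal worst-case overshoot is of order $N^{(\lambda-\gamma)/(2\gamma)}(\ln N)^{\nu-1}$, where $\nu$ is the size of the largest dominant Jordan block. For known periodic networks with $m\ge2$ graphs per period, the threshold on $\lambda T_c$ is of order $\varepsilon+\sqrt\varepsilon\,m^{-1/4}$, where $\varepsilon=-\ln\delta$. It equals $2\operatorname{arccosh}(1/\delta)$ for $m=2$ and tends to $\varepsilon$ as $m\to\infty$.

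## I. Introduction

In leader-following consensus, a group of agents must track an autonomous leader using local information. The problem is delicate when the leader is unstable and the network is only jointly connected, since errors grow while a follower is cut off.

Reference [5] introduced joint connectivity for single integrators, and reference [13] treated marginally stable agents. Reference [15] admitted exponentially unstable modes in the leaderless problem. Reference [2] then solved the leader-following problem by a static gain under the condition

$$\lambda_{\max}(A)<\gamma:=-\frac{\ln\delta}{T_c}.\tag{1}$$

Other designs do not need (1). In discrete time, the freshness indices of [10] allow a plant of any degree of instability to be estimated. Reference [16] handles unstable agents that are each reachable from the leader for a positive fraction of the time. Reference [6] gives an exact stability condition for one observer structure. These results may suggest that $\gamma$ is a by-product of the high-gain analysis in [2]. To our knowledge, nobody has asked whether it constrains *every* control law.

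We show that it does. Above $\gamma$, consensus remains possible, but on some networks every distributed law amplifies some initial error by a power of $N$. We determine the exact order of this amplification. We then find how far periodicity moves the threshold, which leads to a fourth-root dependence on the number of graphs per period. Finally, we show that linear laws driven by relative states and the current graph cannot even guarantee convergence once (1) fails.

Limitations that grow with network size are familiar from vehicle strings and lattices [1], [4], [8], where the graph is fixed. Slow propagation of information in time-varying graphs was used in [7] to obtain lower bounds for optimization. Our proofs also borrow the spectral bound on expansion of [14], the Chebyshev argument of [3], interpolation in the manner of [11], counterflow heat exchange [9], and averaging over relabelings [12].

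Sections II and III give the problem and the results, and Section IV proves them, with two lemmas deferred to the appendices. Section V treats observers, Section VI gives examples, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbf 1_S$ is the indicator vector of a set $S$. We write $\lambda=\lambda_{\max}(A)$ for the largest real part of the eigenvalues of $A$, and $\nu$ for the size of the largest Jordan block with that real part. The symbol $\asymp$ denotes equality up to positive constant factors. Thus $\|e^{At}\|\asymp(1+t)^{\nu-1}e^{\lambda t}$ for $t\ge0$.

## II. Problem Formulation

The leader and the followers obey

$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N.$$

The consensus error is $\bar x=\mathrm{col}(x_1-x_0,\dots,x_N-x_0)$.

A *network* $\sigma$ is a sequence of graphs $\bar{\mathcal G}_j$ on $\{0,\dots,N\}$, active on intervals $[t_j,t_{j+1})$ with $t_0=0$ and some positive dwell time. Consecutive graphs may coincide, and no edge enters node $0$.

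**Assumption 1.** The pair $(A,B)$ is stabilizable.

**Assumption 2.** All edges between followers are undirected.

A *component* always means a connected component of the follower subgraph. It is *pinned* if it contains a child of the leader, and *free* otherwise.

Let $\mathcal H_j$ be the Laplacian of the follower subgraph plus the diagonal indicator matrix of the leader's children. Let $P_j$ be the orthogonal projection onto $\ker\mathcal H_j$. It replaces a vector by its mean on each free component and by zero on each pinned one. Fix $\delta\in(0,1)$ and $T_c>0$.

**Assumption 3.** There are indices $0=j_0<j_1<\cdots$ such that, for all $k$,

$$t_{j_{k+1}}-t_{j_k}\le T_c,\qquad \|P_{j_{k+1}-1}\cdots P_{j_k}\|\le\delta .$$

Let $\mathcal N$ be the class of networks, of all sizes, that satisfy Assumptions 2 and 3.

**Remark 1.** By [2, Lemma 1], joint connectivity with window $T_c$ implies Assumption 3 for some $\delta<1$. The converse also holds, because each projection in a window fixes the indicator of the followers that the leader cannot reach in the union graph.

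For $t\in[t_j,t_{j+1})$, let $R_i(t)$ be the set of nodes that reach $i$ by following possibly empty paths in $\bar{\mathcal G}_0,\dots,\bar{\mathcal G}_j$, in that order. Define

$$R(S,t)=\bigcup_{i\in S}R_i(t),\qquad U(t)=\{i\ge1:0\notin R_i(t)\}.$$

The followers in $U(t)$ are called *uninformed*.

A *distributed control law* on $\sigma$ assigns locally integrable inputs to the initial states so that $u_i(t)$ depends only on $x_l(0)$, $l\in R_i(t)$. Every well-posed deterministic feedback that respects the graphs and starts from a fixed internal state defines such a law. We allow nonlinearity, unlimited memory, absolute measurements, instantaneous relaying, and prior knowledge of $\sigma$.

The *overshoot* of a law is the least $c\in[1,\infty]$ such that

$$\|\bar x(t)\|\le c\,\|\bar x(0)\|\quad\text{for all }t\ge0\text{ and all initial states}.$$

Let $\mathrm{OS}(\sigma)$ be the infimum of the overshoots of the distributed laws that make $\bar x(t)\to0$ exponentially.

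**Problem 1.** Determine $\mathrm{OS}(\sigma)$ up to a factor independent of the network, and decide when it stays bounded as $N$ grows with $\delta$ and $T_c$ fixed.

## III. Statement of Main Results

The overshoot is governed by how few sources an uninformed set has heard from. Define

$$h(t)=\max_{\emptyset\ne S\subseteq U(t)}\frac{|S|}{|R(S,t)|},\qquad 
\omega(\sigma)=\max\Big\{1,\ \sup_{t\ge0}\|e^{At}\|\sqrt{h(t)}\Big\},$$

with $h(t)=0$ when $U(t)=\emptyset$. The function $h$ is nonincreasing and at most $1$.

**Theorem 1.** Under Assumption 1, there is a constant $c$, depending only on $(A,B)$, such that

$$\omega(\sigma)\le\mathrm{OS}(\sigma)\le c\,\omega(\sigma)\qquad\text{for all }\sigma\in\mathcal N .$$

**Theorem 2.** Under Assumption 1, let $\mathrm{OS}_N$ be the supremum of $\mathrm{OS}(\sigma)$ over the networks in $\mathcal N$ with $N\ge2$ followers. Then

$$\mathrm{OS}_N\asymp\begin{cases}1,&\lambda<\gamma,\\[2pt] N^{(\lambda-\gamma)/(2\gamma)}(\ln N)^{\nu-1},&\lambda\ge\gamma,\end{cases}\tag{2}$$

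with constants depending only on $(A,B,\delta,T_c)$. The lower bound holds on networks with dwell time $T_c/2$. The upper bound is achieved by one law that needs no prior knowledge of $\sigma$, $N$, $\delta$, or $T_c$.

**Remark 2.** For controllable agents and a fixed dwell time, the estimates in [2] give an overshoot independent of $N$ under (1). (The Gramian horizon $t^*$ there should be taken small, because the constant in the proof of its Lemma 6 contains powers of $e^{\alpha t^*/2}$.) By Theorem 2, no distributed law extends this guarantee to any $\lambda>\gamma$.

The networks used for the lower bound in (2) are not periodic, whereas the example in [2] alternates between two graphs. Let $\mathcal N_m\subset\mathcal N$ consist of the $T_c$-periodic networks with $m$ graphs per period for which $W=P_{m-1}\cdots P_0$ satisfies $\|W\|\le\delta$. Put $\varepsilon=-\ln\delta=\gamma T_c$.

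**Theorem 3.** For each $m\ge2$ there is a number $\Gamma_m$, depending only on $m$ and $\delta$, with the following property. Under Assumption 1, $\sup_{\sigma\in\mathcal N_m}\mathrm{OS}(\sigma)$ is finite if $\lambda T_c<\Gamma_m$ and infinite if $\lambda T_c>\Gamma_m$. Moreover:

1. $\Gamma_2=2\operatorname{arccosh}(1/\delta)$.
2. $\Gamma_m\asymp\varepsilon+\sqrt\varepsilon\,m^{-1/4}$, with absolute constants.
3. $\Gamma_m$ is nonincreasing in $m$, and $\Gamma_m\to\varepsilon$ as $m\to\infty$.

The laws in Theorem 3 may depend on the network. For $\delta$ near $1$, periodicity thus improves the order of the threshold until a period contains about $\varepsilon^{-2}$ graphs.

Finally, consider the linear laws

$$\begin{bmatrix}\dot z\\ u\end{bmatrix}=\mathcal K(\bar{\mathcal G}_j)\begin{bmatrix}z\\(\mathcal H_j\otimes I)\bar x\end{bmatrix},\qquad t\in[t_j,t_{j+1}).\tag{3}$$

Here $u=\mathrm{col}(u_1,\dots,u_N)$, the state $z$ has any finite dimension, and $\mathcal K$ is an arbitrary matrix function of the current graph. This class contains the static law of [2], as well as heterogeneous and centralized dynamic laws.

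**Theorem 4.** Suppose that $\delta=\|P_{m-1}\cdots P_0\|\in(0,1)$ for some $m$ graphs with $N$ followers satisfying Assumption 2, and that $\lambda\ge\gamma$. For every law (3) for $2N$ followers, there are a network in $\mathcal N$ with dwell time $T_c/m$ and an initial state for which $(\bar x,z)$ does not tend to zero.

## IV. Proof of Main Results

### A. Proof of Theorem 1

For $t\in[t_j,t_{j+1})$, let $\Phi(t)=P_j\cdots P_0$.

**Lemma 1.** Let $\sigma\in\mathcal N$. For $i\in U(t)$, row $i$ of $\Phi(t)$ is a probability vector supported on $R_i(t)$. Furthermore,

$$\sqrt{h(t)}\le\|\Phi(t)\|\le\delta^{-1}e^{-\gamma t},\tag{4}$$

and $U(t)=\emptyset$ for $t>T_N:=T_c+\ln N/(2\gamma)$.

*Proof:* If $i\in U(t)$, its current component is free and all its members were uninformed in the preceding interval. Row $i$ is the mean of their previous rows, so the first claim follows by induction from the identity matrix.

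Consequently, for $S\subseteq U(t)$ and $R=R(S,t)$, the vector $\Phi(t)\mathbf 1_R$ equals $1$ on $S$. Hence $|S|\le\|\Phi(t)\|^2|R|$. At least $\lfloor t/T_c\rfloor$ windows have ended by time $t$, which gives the second inequality in (4). Finally, $U(t)\ne\emptyset$ implies $h(t)\ge1/N$, and then (4) gives $t\le T_N$. $\square$

*Lower bound.* Consider a law with finite overshoot. Fix $t$, a nonempty set $S\subseteq U(t)$, and a vector $v$, and put $R=R(S,t)$. If all initial states are zero, finite overshoot forces all states to remain zero.

Now set $x_l(0)=0$ for $l\in R$, and $x_l(0)=v$ for every other node, including the leader. Up to time $t$, each $i\in S$ has the same initial state and input as before. Thus $x_i(t)=0$, and

$$\|\bar x(t)\|\ge\sqrt{|S|}\,\|e^{At}v\|,\qquad\|\bar x(0)\|=\sqrt{|R|}\,\|v\|.$$

Taking the supremum over $v$, $S$, and $t$ gives $\mathrm{OS}(\sigma)\ge\omega(\sigma)$.

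*Upper bound.* Call an $N\times N$ matrix function $E(t)$, constant on each switching interval, *admissible* if row $i$ is a probability vector on $R_i(t)$ for $i\in U(t)$ and is zero otherwise. Choose $F$ with $A-BF$ Hurwitz, and set

$$u_i=F(\eta_i-x_i),\qquad
\eta_i(t)=\begin{cases}e^{At}\sum_lE_{il}(t)x_l(0),&i\in U(t),\\ e^{At}x_0(0),&i\notin U(t).\end{cases}\tag{5}$$

This law is distributed, and

$$\dot{\bar x}=(I\otimes(A-BF))\bar x+(E(t)\otimes BFe^{At})\bar x(0).$$

The forcing vanishes after $T_N$, so $\bar x\to0$ exponentially. By variation of constants, the overshoot is at most

$$c\max\Big\{1,\ \sup_t\|E(t)\|\,\|e^{At}\|\Big\},\tag{6}$$

where $c=\sup_{t\ge0}\|e^{(A-BF)t}\|+\int_0^\infty\|e^{(A-BF)t}BF\|\,dt$.

To choose $E(t)$, form a flow network. Join a source to each $i\in U(t)$ with capacity $1$. Join $i$ to a copy of each $l\in R_i(t)$ with infinite capacity, and join each copy to a sink with capacity $h(t)$. A finite cut that leaves $S\subseteq U(t)$ on the source side has capacity at least

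$$|U(t)\setminus S|+h(t)|R(S,t)|\ge|U(t)|.$$

The max-flow min-cut theorem therefore yields an admissible $E(t)$ with column sums at most $h(t)$. Hence $\|E(t)\|^2\le\|E(t)\|_1\|E(t)\|_\infty\le h(t)$, and (6) completes the proof. $\square$

### B. Proof of Theorem 2

*Upper bound.* Let $E(t)$ be $\Phi(t)$ with the rows outside $U(t)$ set to zero. By Lemma 1 it is admissible, and

$$\sup_t\|E(t)\|\,\|e^{At}\|\le\delta^{-1}\max_{0\le t\le T_N}e^{-\gamma t}\|e^{At}\|.$$

The right side has the order stated in (2).

For this choice, (5) can be run online. Each follower integrates $\dot\eta_i=A\eta_i$ from $\eta_i(0)=x_i(0)$ and starts unmarked. At each $t_j$, the components update as follows:

- A component containing a child of the leader or a marked follower obtains $x_0$ from that member, sets all its $\eta_i$ to $x_0$, and marks all its members.
- Every other component replaces its $\eta_i$ by their mean.

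No parameter of the network is used. The mark is a one-bit version of the freshness index of [10], and the averaging controls the transient.

*Lower bound.* For $\lambda<\gamma$, and for bounded $N$, it suffices that $\mathrm{OS}\ge1$. Otherwise, let $N_0=N$, $N_{k+1}=\lfloor\delta^2N_k\rfloor$, and $V_k=\{1,\dots,N_k\}$.

In the first half of $[kT_c,(k+1)T_c)$, let $V_k$ be one free component. In the second half, let the members of $V_{k+1}$ be isolated. In each half, all remaining followers are children of the leader and have no other edges.

The product of the two projections is $\mathbf 1_{V_{k+1}}\mathbf 1_{V_k}^T/N_k$, of norm $\sqrt{N_{k+1}/N_k}\le\delta$, or zero if $N_k=0$. So this network belongs to $\mathcal N$. By induction, $V_k\subseteq U(kT_c)$ and

$$N_k\ge\delta^{2k}N-(1-\delta^2)^{-1}.$$

Hence $N_k\ge1$ for some $k$ with $kT_c=\ln N/(2\gamma)+O(1)$. Theorem 1 gives $\mathrm{OS}(\sigma)\ge N^{-1/2}\|e^{AkT_c}\|$, which has the required order. $\square$

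### C. Proof of Theorem 3

For $k\ge1$, let $h_k=h(kT_c^-)$ be the value of $h$ after exactly $k$ periods. Define

$$\Gamma_m=\sup\Big\{a:\ \sup_{\sigma\in\mathcal N_m}\ \sup_{k\ge1}e^{2ak}h_k<\infty\Big\}.$$

Since $h$ is nonincreasing, Theorem 1 shows that $\Gamma_m$ has the stated threshold property. Lemma 1 gives $\Gamma_m\ge\varepsilon$. Repeating a graph changes neither $W$ nor $h_k$, so $\Gamma_m$ is nonincreasing in $m$.

**Step 1: $\Gamma_2\ge2\beta$, where $\cosh\beta=1/\delta$.** The symmetric matrix $Z=P_0P_1P_0=W^TW$ has spectrum in $[0,\delta^2]$, and $Z^l=\Phi(lT_c)$ for $l\ge1$. Let $S\subseteq U(kT_c^-)$ and $R=R(S,kT_c^-)$. By Lemma 1, $Z^l\mathbf 1_R=1$ on $S$ for $0\le l\le k-1$.

With $\mathcal T_{k-1}$ the Chebyshev polynomial, put

$$p(s)=\frac{\mathcal T_{k-1}(2s/\delta^2-1)}{\mathcal T_{k-1}(2/\delta^2-1)}.$$

Since $p(1)=1$, we have $p(Z)\mathbf 1_R=1$ on $S$. Also $\|p(Z)\|\le1/\cosh(2(k-1)\beta)$. Thus $h_k\le4e^{-4(k-1)\beta}$, as required.

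**Step 2: $\Gamma_2\le2\beta$.** Let $q=e^{2\beta}$, so that $\delta=2\sqrt q/(1+q)$, and let $\ell=2k+1$. Take disjoint sets of followers $L_1,\dots,L_\ell$ of sizes $w_1=1$ and $w_{s+1}=\lceil qw_s\rceil$. Put $L_0=L_{\ell+1}=\emptyset$ and $w_0=0$.

The components of the two graphs are the sets $L_s\cup L_{s+1}$, $0\le s\le\ell$, for even and odd $s$, respectively. Only the component with $s=\ell$ is pinned.

Take unit vectors $f$ and $f'$ in the ranges of $P_0$ and $P_1$. Let $\phi_s$ be the value on $L_s\cup L_{s+1}$ of $f$ for even $s$ and of $f'$ for odd $s$. Then $\phi_\ell=0$, and

$$\begin{aligned}
f^Tf'&=\sum_{s=1}^{\ell}w_s\phi_{s-1}\phi_s
\le\frac12\sum_{s=0}^{\ell-1}\big(q^{1/2}w_s+q^{-1/2}w_{s+1}\big)\phi_s^2\\
&\le\frac\delta2\sum_{s=0}^{\ell-1}(w_s+w_{s+1})\phi_s^2=\delta .
\end{aligned}$$

The second inequality uses $w_{s+1}\ge qw_s$. Hence $\|W\|\le\delta$.

Each graph informs at most one more set $L_s$, so $L_1$ is uninformed after $k$ periods. Since $N=O(q^{2k})$, we obtain $h_k\ge1/N\ge c'e^{-4\beta k}$ with $c'>0$ independent of $k$. This proves statement 1.

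**Step 3: general $m$.** We use two lemmas, proved in the appendices.

**Lemma 2.** If $0<\theta\le m^{-1/2}$ and $40\sqrt m\,\theta^2\le1-\delta^2$, then every network in $\mathcal N_m$ satisfies

$$h_k\le\theta^{-2}(1+\theta)^{-2(k-1)},\qquad k\ge1.$$

**Lemma 3.** For each integer $M\ge2$ and each $\theta>0$ with $e^{2\theta}$ rational, there is a number $\psi_M(\theta)$ such that:

- (a) If $\psi_M(\theta)\le\delta$, then $\Gamma_{2M-1}\le\theta$.
- (b) If $M\ge M_0$ and $\theta\le M^{-1/2}$, then $\psi_M(\theta)\le1-c_0\sqrt M\,\theta^2$. Here $c_0>0$ and the integer $M_0\ge2$ are absolute constants.
- (c) $\limsup_{M\to\infty}\psi_M(\theta)\le e^{-\theta}$.

Parts (a) and (c), with $\theta\downarrow\varepsilon$, prove statement 3.

For the lower bound in statement 2, the inequality $\Gamma_m\ge\varepsilon$ suffices when $\varepsilon>m^{-1/2}$. Otherwise, take $\theta=\sqrt\varepsilon\,m^{-1/4}/7$. Since $40\varepsilon/49\le1-e^{-2\varepsilon}$ for $\varepsilon\le1$, Lemma 2 gives $\Gamma_m\ge\ln(1+\theta)\ge\theta/2$. In both cases,

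$$\Gamma_m\ge\max\{\varepsilon,\ \sqrt\varepsilon\,m^{-1/4}/14\}.$$

For the upper bound, let

$$M=\Big\lfloor\min\Big\{\frac m2,\Big(\frac{c_0}{4\varepsilon}\Big)^2\Big\}\Big\rfloor.$$

Suppose $M\ge M_0$, and put $\theta_0=\sqrt{\varepsilon/c_0}\,M^{-1/4}$, so that $2\theta_0\le M^{-1/2}$. Choose $\theta\in[\theta_0,2\theta_0]$ with $e^{2\theta}$ rational. Part (b) gives $\psi_M(\theta)\le1-\varepsilon\le\delta$, and therefore

$$\Gamma_m\le\Gamma_{2M-1}\le2\theta_0=O\big(\varepsilon+\sqrt\varepsilon\,m^{-1/4}\big).$$

If $M<M_0$, then $m$ or $1/\varepsilon$ is bounded by an absolute constant, and the estimate $\Gamma_m\le\Gamma_2\le2\varepsilon+2\sqrt{2\varepsilon}$ suffices. $\square$

### D. Proof of Theorem 4

Run the given graphs forward and then backward, each for time $T_c/m$, and repeat. Take two disjoint copies of the followers with a common leader. Denote the resulting projections by $\hat P_j$.

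Let $\mathcal S_j$ be the group of permutation matrices that map each free component of the $j$th graph onto itself. Consider the family of networks obtained by relabeling that graph by $\Pi_j$, where $\Pi_0$ is any permutation matrix and

$$\Pi_j=\Pi_{j-1}S_j,\qquad S_j\in\mathcal S_j .$$

The relabeled projections are $\Pi_j\hat P_j\Pi_j^T$. Since $\hat P_j\Pi_j^T\Pi_{j-1}=\hat P_j$, every window product still has norm $\delta$. The family thus lies in $\mathcal N$, and it is invariant under a time shift by $2T_c$.

Choose $\Pi_0,S_1,S_2,\dots$ independently and uniformly. Then $\Pi_j$ is independent of $S_j$. The matrix $\mathbb E S_j^T$ averages over each free component and over the union of the pinned components. Therefore it agrees with $\hat P_j$ on vectors of the form $\mathrm{col}(y,-y)$, and $\hat P_j$ preserves this form.

Let $w=\mathrm{col}(y,-y)$ be a unit vector with $W^TWy=\delta^2y$, where $W=P_{m-1}\cdots P_0$. Put $w_j=\hat P_j\cdots\hat P_0w$, so that $w_0=w$. Start $\xi=\mathrm{col}(\bar x,z)$ at $\mathrm{col}(\Pi_0w\otimes v,0)$ for a unit vector $v$. We claim that

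$$\mathbb E[\xi(t)\mid\Pi_j]=\mathrm{col}(\Pi_jw_j\otimes e^{At}v,\,0),\qquad t\in[t_j,t_{j+1}].\tag{7}$$

On this interval the closed loop is linear, with coefficients determined by $\Pi_j$. The right side of (7) is a solution, because $\Pi_jw_j$ lies in the kernel of the current leader-follower matrix. So (7) propagates across the interval. At $t_{j+1}$, the matrix $S_{j+1}$ is independent of the past, and

$$\mathbb E[\Pi_j\mid\Pi_{j+1}]\,w_j=\Pi_{j+1}(\mathbb ES_{j+1}^T)w_j=\Pi_{j+1}w_{j+1}.$$

This proves (7) by induction.

At $t=2kT_c$, a suitable $v$ gives the right side of (7) the norm $\delta^{2k}\|e^{2kT_cA}\|\ge1$. Hence, for every $k$, some network in the family has a transition matrix of norm at least $1$ over $[0,2kT_c]$.

Suppose all solutions converged on all these networks. Then each network would have a $k\ge1$ for which this norm is at most $1/2$. There are finitely many choices at each switch, so König's lemma bounds the least such $k$ uniformly. Shift invariance would then make the transition matrices decay uniformly, a contradiction. $\square$

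## V. Dual Problem

Suppose the children of the leader measure only $y_0=Cx_0$. A *distributed observer* computes an estimate $\eta_i(t)$ of $x_0(t)$ from the initial estimates and output values that can have reached follower $i$ by time $t$. Estimates may jump. Define its overshoot from $\bar\eta=\mathrm{col}(\eta_1-x_0,\dots,\eta_N-x_0)$.

**Corollary 1.** If $(C,A)$ is observable, Theorems 1–3 hold for distributed observers, provided that the observer may use a lower bound $\tau$ on the dwell time.

*Proof:* The lower bound in Theorem 1 is unchanged, since $\eta_i(t)$ depends only on $\eta_l(0)$, $l\in R_i(t)$, where $\eta_0=x_0$.

For the upper bounds, a child of the leader recovers $x_0$ exactly from $y_0$ on $[t_j,t_j+\tau/2]$. Perform the exchanges behind (5) at $t_j+\tau/2$, and let the estimates evolve by $\dot\eta_i=A\eta_i$ at all other times. Then

$$\bar\eta(t)=(E(t-\tau/2)\otimes e^{At})\bar\eta(0),\qquad t\ge\tau/2 .$$

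Thus (6) holds with $c=\max_{0\le s\le T_c}\|e^{As}\|$, and the remaining arguments apply as written. $\square$

Theorem 4 also covers the observer of [2], whose error system has the form (3) with $B=I$.

## VI. Numerical Examples

Take $\delta=1/2$, $T_c=1$, and scalar agents with $A=\ln8$. For $N=4^k$, the network of Section IV-B leaves one follower uninformed at time $k$. Every distributed law therefore has overshoot at least $8^k/2^k=N$. With 1024 followers, some initial error is amplified at least 1024-fold.

The example in [2] has $\delta=0.863$ and $T_c=0.1$, so $\gamma\approx1.47$. For these parameters and $\nu=1$, the optimal worst-case overshoot is of order $N$ when $\lambda=3\gamma\approx4.42$, and of order $N^2$ when $\lambda=5\gamma\approx7.37$. Over periodic networks with two graphs it is bounded in both cases, since $\Gamma_2/T_c\approx11.1$.

## VII. Conclusions

For undirected networks with parameters $\delta$ and $T_c$, the number $-\ln\delta/T_c$ separates bounded from polynomially growing optimal worst-case overshoot. Periodicity raises this threshold by an amount that vanishes as the number of graphs per period grows. Our upper bounds assume exact models and noiseless relaying within components. The exact value of $\Gamma_m$ for $m\ge3$, and the boundary case $\lambda T_c=\Gamma_m$, are not settled here.

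## Appendix A: Proof of Lemma 2

From a slowly expanding uninformed set, we construct a vector that $W^T$ barely contracts.

Suppose the bound fails for some $S\subseteq U(kT_c^-)$. Put $S_0=S$ and $S_l=R(S,lT_c^-)$ for $1\le l\le k$. Then

$$(1+\theta)^{-2(k-1)}|S_k|<\theta^2|S|.\tag{8}$$

These sets are nested and exclude the leader. By periodicity, $S_l$ consists of the nodes that reach $S_{l-1}$ in one period. Let $d(i)=\min\{l:i\in S_l\}$, with $d(i)=\infty$ outside $S_k$. Define

$$a_i=\begin{cases}\kappa(1+\theta)^{-d(i)},&d(i)<k,\\0,&\text{otherwise},\end{cases}$$

where $\kappa>0$ makes $\|a\|=1$. In particular, $\kappa^2|S|\le1$.

**Step 1: comparing means with maxima.** Let $f_0=g_0=a$. For $j=1,\dots,m$, set $f_j=P_{m-j}f_{j-1}$. Obtain $g_j$ from $g_{j-1}$ by taking the maximum on each component of $\bar{\mathcal G}_{m-j}$. Then $0\le f_j\le g_j$, and $g_j$ is nondecreasing in $j$.

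The vector $g_j$ vanishes on the pinned components of $\bar{\mathcal G}_{m-j}$. Otherwise, the leader would reach $S_{k-1}$ in one period and belong to $S_k$. Hence $P_{m-j}g_j=g_j$.

The total increment $\Delta=g_m-a$ is

$$\Delta_i=\begin{cases}\theta a_i,&1\le d(i)<k,\\ \kappa(1+\theta)^{-(k-1)},&d(i)=k,\\0,&\text{otherwise}.\end{cases}$$

By (8),

$$\|\Delta\|^2\le2\theta^2,\qquad\|g_m\|^2\le(1+\theta)^2+\theta^2\le1+4\theta.\tag{9}$$

Every $g_j(i)$ is an entry of $a$, and no entry of $a$ lies strictly between $g_0(i)$ and $g_m(i)$. So each coordinate of $g_j$ jumps at most once, say at step $J(i)$.

**Step 2: the energy loss.** Since each $P_j$ is an orthogonal projection and $f_m=W^Ta$,

$$D:=\sum_{j=1}^m\|f_j-f_{j-1}\|^2=1-\|f_m\|^2\ge1-\delta^2.\tag{10}$$

Let $r_j=g_j-f_j\ge0$. This is the orthogonal projection of $g_j-f_{j-1}=r_{j-1}+g_j-g_{j-1}$ by $P_{m-j}$. Consequently,

$$\|f_j-f_{j-1}\|^2=\|r_{j-1}+g_j-g_{j-1}\|^2-\|r_j\|^2 .$$

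Put $y_i=r_{J(i)-1}(i)$ if coordinate $i$ jumps, and $y_i=0$ otherwise. Since $y_i\le a_i$, we have $y_i=0$ when $d(i)=k$. Summing over $j$ and using $r_0=0$ gives

$$D\le\|\Delta\|^2+2\sum_i\Delta_iy_i\le2\theta^2+2\theta\sum_ia_iy_i.\tag{11}$$

**Step 3: interpolation in time.** Define

$$\Lambda_i=\sum_{j=1}^mr_j(i),\qquad D_i=\sum_{j=1}^m(f_j(i)-f_{j-1}(i))^2.$$

Before step $J(i)$, the increments of $r_j(i)$ are the negatives of those of $f_j(i)$. Convexity of $s\mapsto s^{3/2}$ and the Cauchy–Schwarz inequality therefore give

$$y_i^{3/2}\le\frac32\sum_{j=1}^{m}\sqrt{r_j(i)}\,|f_j(i)-f_{j-1}(i)|\le\frac32\sqrt{\Lambda_iD_i}.$$

Since $a\le g_j+f_j$, we also have $a^Tr_j\le\|g_j\|^2-\|f_j\|^2\le4\theta+D$ by (9) and (10). Hölder's inequality now yields

$$\begin{aligned}
\sum_ia_iy_i&\le\Big(\frac94\Big)^{1/3}\Big(\sum_ia_i^2\Big)^{1/3}\Big(\sum_ia_i\Lambda_i\Big)^{1/3}\Big(\sum_iD_i\Big)^{1/3}\\
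&\le\frac32\big[m(4\theta+D)D\big]^{1/3}.
\end{aligned}$$

Write $D=\zeta\sqrt m\,\theta^2$. Since $\sqrt m\,\theta\le1$, substitution into (11) gives

$$\zeta\le2+3[\zeta(\zeta+4)]^{1/3}.$$

This fails at $\zeta=40$, and the right side divided by $\zeta$ is decreasing. Thus $D<40\sqrt m\,\theta^2\le1-\delta^2$, contradicting (10). $\square$

## Appendix B: Proof of Lemma 3

We build a chain of counterflow exchangers. In one period, averaging can carry an error many layers up the chain, while information descends at most one layer.

**Step 1: the network.** Let $q=e^{2\theta}$. Take layers $s=0,\dots,\ell$, each divided into cells $(s,1),\dots,(s,M)$. Each cell in layer $s$ has $Qq^s$ followers, where $Q$ makes these numbers integers. All followers in layers $0$ and $\ell$ are always children of the leader.

A period has $2M-1$ graphs of equal duration. In the first and last, the components are the layers. The others are indexed in order by $j=3,\dots,2M-1$. In graph $j$, each union

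$$(s-1,a)\cup(s,b),\qquad 1\le s\le\ell,\quad 1\le a<b\le M,\quad a+b=j,\tag{12}$$

is a component. These unions are disjoint. Each remaining cell is a component by itself.

Extend the cells and their weights $q^s$ to all $s\in\mathbb Z$, with no pinning. Consider a walker that, in each graph, chooses a cell of its component with probability proportional to its weight. Let $X$ be its change of layer over one period, so that $|X|\le2M$. Define

$$\psi_M(\theta)=\mathbb E e^{-\theta X}.$$

The matrix $W$ describes this walk, killed in pinned components. Because the first and last graphs average the layers, $W$ is determined by its entries between normalized layer indicators. The entry from layer $s$ to layer $s+x$ is nonnegative and at most $q^{-x/2}\Pr(X=x)$. Bounding row and column sums gives

$$\|W\|\le\psi_M(\theta).\tag{13}$$

The cell weights are invariant for the walk, so $\mathbb Eq^{-X}=1$. Hence

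$$1-\psi_M(\theta)=\tfrac12\,\mathbb E\big[(1-e^{-\theta X})^2\big].\tag{14}$$

**Step 2: the displacement.** Give a walker in the component (12) the state $(a,b)$, and put $p=q/(1+q)$.

- With probability $1-p$, it chooses the lower cell. Its next state is $(a,b+1)$, between the same two layers.
- With probability $p$, it chooses the upper cell. If $a+1<b$, its next state is $(a+1,b)$, between the same two layers. If $a+1=b$, its next state is $(b,b+1)$, one layer higher. Call this last transition a *hop*.

After the first graph, the walker's cell index $\alpha$ is uniform on $\{1,\dots,M\}$. If $\alpha\ge2$, it starts in the upper cell of state $(1,\alpha)$. If $\alpha=1$, it starts in the lower cell of state $(1,2)$, which we count as an initial hop. The walk ends when $b=M+1$, with the walker in the lower cell. If $Y$ is the total number of hops, then

$$X=Y-1\ge-1.\tag{15}$$

Continue the recursion formally beyond $b=M+1$. After $r$ choices, let $(a_r,b_r)$ be the state, $Y_r$ the number of hops, and $Z_r$ the number of upper choices minus the number of lower choices. The gap $b_r-a_r=\alpha-1-Z_r+Y_r$ is at least $1$, and equals $1$ after each hop. Therefore

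$$Y_r=\max\Big\{0,\ \max_{0\le l\le r}Z_l-\alpha+2\Big\},\qquad b_r=\alpha+\frac{r-Z_r}2+Y_r.\tag{16}$$

Moreover, $Y\ge Y_r$ whenever $b_r\le M$.

**Step 3: proof of (a).** Every time-respecting path among followers is a possible trajectory of the walker. In one period, information therefore descends at most one layer, by (15), and ascends at most $2M$ layers.

Take $\ell=(2M+1)k+2$. Then layer $\ell-k-1$ is uninformed after $k$ periods. It contains at least a fraction $(1-1/q)q^{-k-1}$ of the followers, so $h_k$ is at least this number. If $\psi_M(\theta)\le\delta$, these networks belong to $\mathcal N_{2M-1}$ by (13). Hence $\Gamma_{2M-1}\le\theta$.

**Step 4: proof of (b).** Let $r=\lfloor M/2\rfloor$ and $\alpha\le\sqrt M$. For large $M$, we have $b_r\le\alpha+1+r\le M$. By (15) and (16), $X\ge\sqrt M$ whenever $Z_r\ge2\sqrt M$.

Since $p>1/2$, the variable $Z_r$ stochastically dominates a symmetric random walk. By the central limit theorem, $\Pr(Z_r\ge2\sqrt M)$ exceeds an absolute positive constant for all $M\ge M_0$, with $M_0$ absolute. Thus $\Pr(X\ge\sqrt M)\ge c_1/\sqrt M$ for an absolute $c_1>0$.

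If $\theta\sqrt M\le1$, then $1-e^{-\theta\sqrt M}\ge\theta\sqrt M/2$. Now (14) gives (b) with $c_0=c_1/8$.

**Step 5: proof of (c).** Fix $0<\rho<\rho'<1-1/q$, and let $r=\lfloor\rho'M/(2p-1)\rfloor$. By the strong law of large numbers, both $Z_r$ and $\max_{l\le r}Z_l$ equal $\rho'M+o(M)$ almost surely. Uniformly for $\alpha\le\rho M$, (16) gives

$$Y_r\ge(\rho'-\rho)M-o(M),\qquad b_r=\frac{\rho'q}{q-1}M+o(M).$$

In particular, $b_r\le M$ for large $M$. So $X\to\infty$ in probability, uniformly for these $\alpha$. Since $X\ge-1$ always,

$$\limsup_{M\to\infty}\psi_M(\theta)\le e^{\theta}(1-\rho).$$

Letting $\rho\uparrow1-1/q$ gives the bound $e^\theta/q=e^{-\theta}$. $\square$

## References

[1] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

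[2] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[3] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, vol. 7, no. 3, 1994.

[4] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[5] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, no. 6, 2003.

[6] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

[7] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *Advances in Neural Information Processing Systems*, 2021.

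[8] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[9] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," *Amer. J. Phys.*, vol. 85, 2017.

[10] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[11] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[12] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," arXiv:0706.2876, 2007.

[13] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, no. 6, 2012.

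[14] R. M. Tanner, "Explicit concentrators from generalized $N$-gons," *SIAM J. Algebraic Discrete Methods*, vol. 5, no. 3, 1984.

[15] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

[16] H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, and G. Wen, "A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies," arXiv:2604.23203, 2026.
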